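# Disjoint Star Worlds in the Plane: NP-Hardness and a Sharp Threshold for Poisson Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several reactive motion planners base their convergence guarantees on a disjoint star world (DSW). In cluttered scenes, a DSW must first be produced by enlarging and merging obstacles without covering the robot or the goal. This article studies when that is possible in the plane. For polygonal obstacles, the decision problem is shown to be NP-hard. For a Poisson crowd of isotropically distributed convex obstacles of comparable size in a large circular workspace, the answer changes at a critical density. Below it, a quadratic-time algorithm using two stars succeeds with probability bounded away from zero. This probability tends to one when growing neighborhoods of the robot and goal are clear. Above it, with high probability, every DSW enclosing the crowd covers the whole workspace except for a boundary layer of polylogarithmic width. Collision-free paths persist up to a strictly higher density.

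## I. Introduction

Closed-form motion planners suit robots among moving obstacles because they react without replanning. Their convergence results commonly require a *disjoint star world* (DSW), in which the obstacles are starshaped and do not touch [3], [4]. A crowd seldom has this form, since obstacles overlap once they are inflated by the robot radius and a safety margin.

The remedy of Dahlin and Karayiannidis [1], [2] is to enlarge and merge the obstacles until they form a DSW that leaves the robot and the goal free. Convergence of their control scheme is conditional on the success of this step [1, Prop. 1]. When the step fails, the cause may be a poor choice by the algorithm or the absence of any suitable DSW. This article shows that telling the two apart is intractable in general. It also determines, for large random crowds, the densities at which the step can succeed.

### A. Related Work

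The reshaping problem was posed in [2, Problem 1], together with an iterative merging algorithm later named ModEnv$^\star$. The method has since been applied to manipulators [5]. The best success guarantee we know of is [1, Thm. 1]. It assumes that the environment is *DSW equivalent*, which requires the obstacles in each cluster to share a kernel point. In a large random crowd this condition fails at every positive density (Remark 1). Trees of stars [3], [6] are a different representation and are not studied here.

Covering a polygon with holes by the fewest starshaped pieces is NP-hard [7], whereas minimum star partitions of simple polygons can be found in polynomial time [8]. The present problem is one of feasibility, and the number of stars is unrestricted. The link between monotone paths and separation by translation, which underlies our algorithm, appears in [9].

Karaman and Frazzoli [10] found a phase transition for flight at a prescribed speed through a Poisson forest. Menshikov, Rybnikov and Volkov [11] showed that repeatedly replacing clusters of Poisson discs by their convex hulls covers the plane at every positive density. The closest probabilistic work is by Grimmett and Holroyd [12]. They construct a starshaped surface around the origin in lattice percolation, and in the plane they relate the threshold of their construction to oriented percolation. Here all obstacles must be enclosed at once, and an impossibility result must cover any number of stars with arbitrary kernels.

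Our proofs adapt the edge-speed method for oriented percolation [13], the growing-seed argument of bootstrap percolation [14], and a multiscale decomposition that goes back to Gács, in the form given in [15]. They also exploit the shear invariance of the Poisson process, which is used in a related way in [16].

### B. Contribution

All results concern planar environments and modifications that keep the workspace fixed. The random crowds are Poisson crowds of isotropically distributed convex obstacles of comparable size. We prove the following:

- Deciding whether polygonal obstacles can be reshaped into a DSW that leaves the robot and the goal free is NP-hard (Theorem 1).
- In large circular workspaces, random crowds have a sharp density threshold for the existence of such a DSW. A quadratic-time algorithm attains it (Theorem 2).
- On an interval of higher densities, collision-free paths persist although no such DSW exists, with high probability (Theorem 3).
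- In the full plane, a sparse random crowd has a DSW that is independent of the robot and goal and leaves any given point free with probability close to one (Theorem 4).

## II. Preliminaries

### A. Notation

The union of a collection $A$ of sets is $A_\cup$, and $\oplus$ is the Minkowski sum. We write $\mathbb B[z,r]$ for a closed disc and $l[z,z']$ for a segment. The *shadows* of a set $A$ are
$$A^\downarrow=A\oplus(\{0\}\times(-\infty,0]),\qquad A^\uparrow=A\oplus(\{0\}\times[0,\infty)).$$

An environment $E=\{\mathcal W,\mathcal O\}$ consists of a workspace $\mathcal W$, which is a closed disc or $\mathbb R^2$, and a finite collection $\mathcal O$ of compact connected obstacles. Its free set is $\mathcal F=\mathcal W\setminus\mathcal O_\cup$. The robot and goal positions are $p\ne p^g$.

### B. Starshaped Sets and Star Worlds

A point $k$ is a *kernel point* of $S$ if $l[k,z]\subset S$ for all $z\in S$. A set with a kernel point is *starshaped*. It is *strictly starshaped* if, for some kernel point, every ray from that point meets $\partial S$ exactly once. The starshaped hull of $A$ is $SH_k(A)=\bigcup_{z\in A}l[k,z]$.

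We use two elementary facts about a compact set $S$ with kernel point $k$.

- **(S1)** For $\epsilon>0$, every point of $\mathbb B[k,\epsilon]$ is a kernel point of $S\oplus\mathbb B[0,\epsilon]$. This set is therefore strictly starshaped, and its boundary is the polar graph about $k$ of a continuous positive function.
- **(S2)** If every ray from $z$ meets $S$, then $z\in S$. To see this, consider the ray pointing away from $k$.

As in [1], an environment is a *DSW* if its obstacles are strictly starshaped and mutually disjoint, and every obstacle not contained in $\mathcal W$ has a kernel point outside $\mathcal W$.

### C. Random Crowds

Let $K$ be a random compact convex set with
$$\mathbb B[0,r_0]\subset K\subset\mathbb B[0,1]$$
for a fixed $r_0>0$. Its law is assumed invariant under rotations and reflections fixing the origin. Discs and randomly oriented ellipses are examples.

A *crowd of density* $\lambda>0$ consists of obstacles $z_i+K_i$. The *centers* $z_i$ form a Poisson process of intensity $\lambda$ in $\mathbb R^2$, and the $K_i$ are independent copies of $K$. A set is *free* if it meets no obstacle of the crowd. We write $E_L=\{\mathcal W_L,\mathcal O_L\}$, where $\mathcal W_L=\mathbb B[0,L]$ and $\mathcal O_L$ contains the obstacles meeting $\mathcal W_L$.

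At any density, the robot may happen to be covered or encircled by a few nearby obstacles. To separate this local effect from the global one, let $\mathbb P_R$ denote probability conditional on $\mathbb B[p,R]\cup\mathbb B[p^g,R]$ being free. This conditioning amounts to deleting the obstacles that meet the two discs. The case $R=0$ only requires $p$ and $p^g$ to be free.

Unless stated otherwise, $C$ and $c$ are positive constants that may depend on $\lambda$, the law of $K$ and fixed auxiliary parameters. Their values may change between occurrences. We use the Mecke formula and the Harris–FKG inequality for Poisson processes [17]. We also use the following combination of domination by product measures [18, Thm. 0.0] and Lipschitz percolation [19, Thm. 1].

**Lemma 1** ([18], [19]). *There is $\epsilon_0>0$ with the following property. Suppose that each site of $\mathbb Z^2$ is good with probability at least $1-\epsilon_0$, and that families of sites at $\ell^\infty$-distance greater than $8$ are independent. Then almost surely there is a function $G:\mathbb Z\to\{1,2,\dots\}$ such that every site $(i,G(i))$ is good and $|G(i+1)-G(i)|\le1$. It can be chosen so that $\mathbb P(G(i)>t)\le Ce^{-ct}$ for all $i$ and $t$.*

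## III. Problem Formulation

**Definition 1** (DSW modification). A *DSW modification* of $E=\{\mathcal W,\mathcal O\}$ is a DSW $\{\mathcal W,\mathcal O^\star\}$ whose free set satisfies $\mathcal F^\star\subset\mathcal F$. It is *valid* if $p,p^g\in\mathcal F^\star$.

The number of stars, their sizes and the grouping of the obstacles are unrestricted. For $\mathcal W=\mathbb R^2$, a valid modification is the object sought in [2, Problem 1].

**Problem 1** (Existence). *Given $E$, $p$ and $p^g$, decide whether a valid DSW modification exists.*

**Problem 2** (Generation in crowds). *Determine the densities at which $E_L$ admits a valid DSW modification for large $L$, and compute one efficiently at those densities.*

## IV. Complexity of DSW Generation

One might hope to weaken DSW equivalence to an efficiently testable condition that is both necessary and sufficient. Unless P = NP, there is no such condition, and no polynomial-time version of ModEnv$^\star$ is complete.

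**Theorem 1** (NP-hardness). *Problem 1 is NP-hard. This holds even if $\mathcal W=\mathbb R^2$, the obstacles are mutually disjoint translates of simple polygons from a fixed finite list, and $p$ and $p^g$ are joined by a path in $\mathcal F$.*

*Proof:* See Appendix A.

Triangulating the polygons gives the same conclusion for intersecting convex obstacles.

## V. DSW Generation in Crowds

### A. Environment Modification with Two Kernels

Algorithm 1 uses two kernel points, placed far away on opposite sides of the line through the robot and the goal. Starshaped hulls with respect to these points are close to vertical shadows. Assigning obstacles to the two stars then becomes a graph search.

Choose coordinates in which $p$ and $p^g$ lie on the $x$-axis. For a parameter $H>0$, define
$$\Phi^-=\{y\le-H\}\cup\{p,p^g\}^\downarrow,\qquad \Phi^+=\{y\ge H\}\cup\{p,p^g\}^\uparrow .$$

> **Algorithm 1:** Two-kernel environment modification
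>
> **Input:** $E$, $p$, $p^g$, $H$
>
> 1. Let $\mathcal O^-$ contain the obstacles that meet $\Phi^-$.
> 2. While another obstacle meets $A^\downarrow$ for some $A\in\mathcal O^-$, add it to $\mathcal O^-$.
> 3. If a member of $\mathcal O^-$ meets $\Phi^+$, report failure. Otherwise set $\mathcal O^+=\mathcal O\setminus\mathcal O^-$.
> 4. Set $\Sigma^-=(\mathcal O^-_\cup)^\downarrow\cup\{y\le-H\}$ and $\Sigma^+=(\mathcal O^+_\cup)^\uparrow\cup\{y\ge H\}$. Let $d$ be the least distance between two of the sets $\Sigma^-$, $\Sigma^+$ and $\{p,p^g\}$.
> 5. Choose $\Lambda\ge H$ so that $[-\Lambda,\Lambda]^2$ contains all obstacles, and also $\mathcal W$ if it is bounded. Set $k^\pm=(0,\pm(\Lambda+12\Lambda^2/d))$.
> 6. Return the nonempty sets among $S^\pm=SH_{k^\pm}(\mathcal O^\pm_\cup)\oplus\mathbb B[0,d/6]$.

The algorithm uses $O(|\mathcal O|^2)$ intersection and distance computations between individual obstacles or their shadows.

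**Proposition 1** (Success criterion). *Algorithm 1 succeeds if and only if some continuous $f:\mathbb R\to(-H,H)$ has a graph that contains $p$ and $p^g$ and misses $\mathcal O_\cup$. In that case it returns a valid DSW modification, and some such graph also misses $\mathcal O^\star_\cup$.*

*Proof:* See Appendix B.

### B. Critical Density

From now on, a *graph* is the graph of a continuous function $f$ on an interval $[x,x']$ with $x<x'$. Call it *admissible* if it misses every obstacle whose center has abscissa in $[\lfloor x\rfloor,\lceil x'\rceil)$. Free graphs are admissible, and so are restrictions of admissible graphs. For integers $n\ge1$, put
$$Y_n=\sup\{f(n): f\text{ is admissible on }[0,n],\ f(0)\le0\},$$
and define
$$\alpha(\lambda)=\inf_{n\ge1}\frac{\mathbb E\,Y_n}{n}\in[-\infty,\infty),\qquad \lambda^\star=\sup\{\lambda:\alpha(\lambda)\ge0\}.\tag{1}$$
Thus $\alpha$ measures the largest slope that a path moving to the right can sustain.

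**Proposition 2** (Critical density). *We have $1/(8e)\le\lambda^\star<\infty$. Moreover, $\alpha(\lambda)>0$ for $\lambda<\lambda^\star$, $\alpha(\lambda^\star)\ge0$, and $\alpha(\lambda)<0$ for $\lambda>\lambda^\star$.*

*Proof:* See Appendix C.

## VI. Results

### A. Sharp Threshold

The number $\lambda^\star$ is defined by paths in a single direction. The main theorem shows that it governs all DSW modifications.

**Theorem 2** (Sharp threshold for DSW generation). *Consider a crowd as in Section II-C. Let $L$ be sufficiently large and $p,p^g\in\mathcal W_{L/2}$.*

*i) Let $\lambda<\lambda^\star$, $R\ge0$ and $0<H\le L/2$. With $\mathbb P_R$-probability at least*
$$1-Ce^{-cR}-CLe^{-cH},$$
*Algorithm 1 returns a valid DSW modification of $E_L$ in which $p$ and $p^g$ are joined by a path in $\mathcal F^\star$ within distance $H$ of $l[p,p^g]$. For $H=L/2$, this probability is also at least $c$ for every $R\ge0$.*

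*ii) Let $\lambda>\lambda^\star$ and $1\le\ell\le L^{4/5}$. With probability at least*
$$1-CL^2e^{-c\sqrt\ell},$$
*every DSW modification of $E_L$ has an obstacle containing $\mathcal W_{L-\ell}$. For $R\le L^{1/6}$, the $\mathbb P_R$-probability that a valid DSW modification exists is at most $Ce^{-cL^{2/5}}$.*

*Proof:* See Appendix D.

The error terms involving $L$ already tend to zero when $H$ is a large multiple of $\log L$ and $\ell$ is a large multiple of $\log^2L$. The two parts together give the following.

**Corollary 1** (Asymptotic completeness). *Let $\lambda\ne\lambda^\star$, $p,p^g\in\mathcal W_{L/2}$ and $H=L/2$. If $L,R\to\infty$ with $R\le L^{1/6}$, then the $\mathbb P_R$-probability that a valid DSW modification exists but Algorithm 1 fails tends to zero.*

**Remark 1.** At every positive density, $E_L$ is DSW equivalent with probability at most $Ce^{-cL^2}$. The obstacles have diameter at most $2$, so a cluster covering a segment of length $5$ has no common point. There are order $L^2$ independent opportunities for such a cluster. In contrast, for equal discs, Theorem 2 i) covers all area fractions below $1-e^{-\pi/(8e)}$, which exceeds 13%.

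**Remark 2.** Suppose that the obstacles translate along independent, identically distributed displacement trajectories, independent of the initial crowd. Every snapshot then has the same law. If $\lambda>\lambda^\star$, a union bound shows that, with probability tending to one, none of the first $e^{cL^{2/5}}$ sampling instants admits a valid modification for any robot position in $\mathcal W_{L/2}$.

### B. Paths Beyond the Threshold

The failure just above $\lambda^\star$ is caused by the DSW requirement, since the crowd itself remains passable.

**Theorem 3** (Strict gap). *There is $\lambda^\dagger>\lambda^\star$ such that, for $\lambda<\lambda^\dagger$ and $p,p^g\in\mathcal W_{L/2}$, the robot and the goal are joined by a path in the free set of $E_L$ with $\mathbb P_R$-probability at least $1-Ce^{-cR}-Ce^{-cL}$.*

*Proof:* See Appendix E.

### C. Sparse Crowds

The two stars of Algorithm 1 depend on the robot and goal positions and may cover much of the free space. At low density, both features can be avoided.

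**Theorem 4** (Tight modification). *The environment $\{\mathbb R^2,\mathcal O_L\}$ has a DSW modification, constructed from the obstacle centers alone, such that*
$$\mathbb P(z\in\mathcal O^\star_\cup)\le C\lambda\qquad\text{for all }z\in\mathbb R^2.$$
*Here $C$ is an absolute constant, independent of $L$ and $\lambda$.*

*Proof:* See Appendix F.

The constant is large, so the bound is informative only for small $\lambda$. Its order is optimal, because the obstacles themselves cover a point of $\mathcal W_L$ with probability of order $\lambda$. This contrasts with convex-hull merging, which covers the plane at every positive density [11].

## VII. Conclusion

Reshaping a planar environment into a valid DSW is NP-hard in general. In large Poisson crowds it is governed by one critical density, and two stars suffice at every lower density. Just above that density, the crowd is still passable, but with high probability no choice of kernels or merges produces a valid DSW. Planners for such crowds must subdivide the workspace or use a richer representation.

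The results concern the existence and computation of the DSW assumed by convergence results such as [1, Prop. 1]. They do not establish convergence in a perpetually moving crowd. The value of $\lambda^\star$, the behavior at $\lambda=\lambda^\star$ and the threshold in three dimensions remain open.

## Appendix

### A. Proof of Theorem 1

We reduce from planar satisfiability in which each clause has two or three literals, and each variable occurs twice with one sign and once with the other. This problem is NP-complete [20].

Consider an $M\times M$ grid of cells $v+[-1,1]^2$ with $v\in\{2,4,\dots,2M\}^2$. The incidence graph of the formula is planar with maximum degree three. It can therefore be drawn in polynomial time with vertices at cells and edges along internally disjoint grid paths [21]. Keep the two outermost rows and columns on each side unused. Call the cells of the drawing *active*, and call the interior cells of its paths *wires*.

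For a cell $v$ and a unit axis direction $u$, use the local coordinates
$$\xi=u\cdot(z-v),\qquad \zeta=u^\perp\cdot(z-v),$$
where $u^\perp$ is $u$ rotated counterclockwise by a right angle. The side facing $v+2u$ lies on $\xi=1$. That neighbor describes the same side in the coordinates $(2-\xi,-\zeta)$. Fix $\delta=10^{-2}$, $\eta=10^{-5}$ and $\tau=10^{-6}$.

*Step 1 (Construction).* On each side crossed by the drawing, cut out the rhombus with vertices $(1,\pm\frac15)$ and $(1\pm\delta,0)$. Call it a *peg*, and call the remainder of each cell a *tile*.

A *tooth* $(m,b)$ is added to a side of a tile as follows. Start where the line $\xi-m\zeta=b$ crosses that side. Follow the line out of the tile until $|\zeta|$ has increased by $\tau$; this is the tooth's *leading edge*. Return to the old boundary along a line with $d\xi/d\zeta=-\operatorname{sgn}m$. The resulting triangle is transferred from the adjacent face to the tile. The *inequality of the tooth* is $\xi-m\zeta\le b$.

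Every tile receives the teeth $(3,\delta)$ and $(-4,\delta)$ on each side facing another cell. They lie near $\zeta=\frac13$ and $\zeta=-\frac14$, away from the peg and from the neighbor's teeth.

Active tiles receive further teeth with $|m|\in\{6,7\}$. These lie on the boundaries with the pegs, which are much thicker there than the teeth are high. They impose the following *peg inequalities*.

- A wire or a two-literal clause has $\xi+6|\zeta|\le\eta$ at one peg and $\xi+6|\zeta|\le-2\eta$ at the other. Each of these uses two teeth, with $m=\pm6$.
- A variable has $\xi+6|\zeta|\le\eta$ at the two pegs of its repeated literal, and $\xi+6|\zeta|\le-2\eta$ at its third peg.
- For a three-literal clause, choose rotated coordinates $(x,y)$ centered at $v$ so that its pegs lie east, west and north. The respective inequalities are
$$x+6y\le-\eta,\qquad -x-7y\le-\eta,\qquad y-6x\le-\eta .\tag{2}$$

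The expressions $\xi+6|\zeta|$ for two different sides of a cell have nonnegative sum. The left sides of (2), weighted by $43$, $37$ and $1$, sum to zero. Hence the following sets of pegs are *forbidden*, in the sense that their inequalities are inconsistent even when each is relaxed by $2\eta/5$:

- both pegs of a wire;
- all pegs of a clause;
- pegs of a variable that include both signs.

The inequalities of any other set of pegs of a tile hold strictly at a point whose local coordinates are at most $100\eta$ in absolute value. In the first two cases, take the center, or the point $(\xi,\zeta)=(-3\eta,0)$ of the relevant side. In (2), set two left sides equal to $-2\eta$ and solve.

Each tile or peg $A$ defines the obstacle $\{z:z+[-\epsilon,\epsilon]^2\subset A\}$. Only finitely many shapes occur, so one sufficiently small rational $\epsilon$ meets all requirements below, independently of the formula. The obstacles are disjoint simple polygons with rational vertices.

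Place $p$ at the tip of a tooth between the first two tiles of the bottom row. Place $p^g$ similarly between the last two tiles of the top row. The boundaries of the faces join $p$ to $p^g$ in $\mathcal F$.

Every ray from $p$ enters the interior of one of its two tiles. By compactness of the set of directions, every ray meets one of the two corresponding obstacles when $\epsilon$ is small. By (S2), a star containing both obstacles contains $p$. The same holds for $p^g$.

*Step 2 (A satisfying assignment gives a valid modification).* Along the path of each true literal, give every peg to the adjacent tile nearer the clause. Along the other paths, give every peg to the tile nearer the variable. For each tile, the adjacent pegs that it does not receive form a set that is not forbidden. Choose $k_v$ as in Step 1 to satisfy their inequalities strictly. For inactive tiles, take $k_v=v$.

Let $P_v$ be the union of tile $v$ and the pegs it receives. Each side of this simple polygon is a graph over $\zeta$. Each edge thus has an inner half-plane $\xi-m\zeta\le b$ with $|m|\le7$. Except on the leading edges of the tile's own teeth, $b\ge\frac12$.

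At $k_v$ we have $|\xi-m\zeta|\le800\eta<\delta$. Together with the choice of $k_v$, this places $k_v$ strictly inside all the inner half-planes, and hence in the interior of the kernel of $P_v$.

Contract $P_v$ about $k_v$ by the factor $1-\epsilon/10$. The result is strictly starshaped and lies in the interior of $P_v$. It contains the obstacles in $P_v$, since these stay at distance at least $\epsilon$ from $\partial P_v$ and $P_v\subset\mathbb B[k_v,2]$. The contracted polygons form a valid DSW modification.

*Step 3 (Teeth constrain kernels).* Conversely, consider any valid DSW modification. Each original obstacle is connected, so it lies in exactly one star. Let the star $S$, with kernel point $k$, contain the obstacle of a tile. Consider a tooth $(m,b)$ of that tile for which the obstacle of the adjacent face is not in $S$.

The tile's obstacle contains the point $a$ at distance $2\epsilon$ directly behind the midpoint of the leading edge. The adjacent obstacle contains a parallel segment of length $\tau/2$, centered at distance $2\epsilon$ directly in front of that midpoint. The segment $l[a,k]$ must miss it. The outward normal component of $k-a$ is therefore at most $4\epsilon+16\epsilon\|k-a\|/\tau$. For small $\epsilon$, the local coordinates of $k$ satisfy
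$$\xi-m\zeta\le b+\tfrac\eta5\,(1+|\xi|+|\zeta|).\tag{3}$$

*Step 4 (An active tile cannot merge with another tile).* Let $Q$ be the set of cells whose tile obstacles lie in $S$, and suppose that $Q$ contains an active cell. Call $(v,u)$ an *exit* if $v\in Q$ and $v+2u$ is a grid cell outside $Q$. At an exit, (3) for the teeth $(3,\delta)$ and $(-4,\delta)$ gives
$$\xi+2|\zeta|\le2\delta .\tag{4}$$
Adding two instances of (4) yields two facts.

- (a) Two perpendicular exits cannot lead into the same cell, since this would give $4\le4\delta$.
- (b) Two perpendicular exits from $v$ imply $\|k-v\|_1\le4\delta$. When this inequality holds, we say that $k$ is *near* $v$.

Suppose that $(v,u)$ is an exit and $k$ is not near $v$. Let $v'=v\pm2u^\perp$ be a grid cell. Then $v'\in Q$ by (b), and $v'+2u\notin Q$ by (a). So $(v',u)$ is an exit, and (4) at $v$ shows that $k$ is not near $v'$. By induction, every cell in the grid line through $v$ perpendicular to $u$ has an exit in direction $u$.

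For one of these cells $|\zeta|\ge M-1$, so (4) gives $u\cdot(k-v)\le2\delta-2(M-1)$. This is incompatible with (4) for any exit in direction $-u$. Consequently $Q$ consists exactly of that line and all lines behind it. Since $Q$ contains an active cell, it contains two full outer rows or columns. By Step 1, $S$ contains $p$ or $p^g$, a contradiction.

Thus all exits start at a cell near $k$, and there is at most one such cell. An exit exists, since $Q$ is not the whole grid. Let $v_0$ be its starting cell. The grid without $v_0$ is connected and contains no exit, so it is either contained in $Q$ or disjoint from $Q$. The first case is excluded. Hence $Q=\{v_0\}$, and $k$ is near $v_0$.

*Step 5 (Reading off an assignment).* Say that an active tile *bears* an adjacent peg if the peg's obstacle is not in the tile's star. By Step 4, every peg is borne by at least one of its two tiles. By (3), the kernel point of a tile's star satisfies the inequalities of all pegs it bears, up to an error of $2\eta/5$. So no tile bears a forbidden set.

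Declare a literal true if its variable bears a peg of that literal. This is consistent, and the remaining variables may be set arbitrarily. Each clause has a peg that it does not bear. The next tile along that path bears the peg and, if it is a wire, does not bear its other peg. Continuing along the path, the variable bears the last peg. Every clause is therefore satisfied. ∎

### B. Proof of Proposition 1

Suppose that $f$ exists. Each obstacle is connected, so it lies entirely above or entirely below the graph of $f$. The obstacles selected in lines 1 and 2 lie below it, and those meeting $\Phi^+$ lie above it. Hence the algorithm does not fail.

Conversely, suppose that it does not fail. If the downward shadow of $A\in\mathcal O^-$ met the upward shadow of $B\in\mathcal O^+$, then $B$ would meet $A^\downarrow$, contrary to line 2. Together with lines 1 and 3, this shows that the closed sets $\Sigma^-$, $\Sigma^+$ and $\{p,p^g\}$ are disjoint. Outside a bounded region, $\Sigma^\pm$ coincide with half-planes at distance $2H$. Hence $d>0$.

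Let $z\in\mathcal O^-_\cup$. If the point $(1-t)z+tk^-$ has height at least $-H$, then $t\le d/(6\Lambda)$. The point is then within $d/6$ of $\{z\}^\downarrow$. The same argument applies to $\mathcal O^+$, and so
$$S^\pm\subset N^\pm:=\Sigma^\pm\oplus\mathbb B[0,d/3].$$
The closed sets $N^\pm$ are disjoint and contain neither $p$ nor $p^g$. By (S1) and the choice of $k^\pm$, the output is a valid DSW modification.

The complement of $N^-\cup N^+$ is open, lies in $\{|y|<H\}$, and meets each vertical line in a nonempty interval. Near each abscissa it therefore contains the graph of a constant function. Near the abscissas of $p$ and $p^g$, use only the constant $0$. A partition of unity combines these constants into the required $f$. ∎

The same proof applies when $p$ and $p^g$ are omitted from both the algorithm and the statement. This variant is used in Appendix C.

### C. Proof of Proposition 2

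For the strip $[0,n]\times\mathbb R$, call a height $h$ *blocked* if the obstacles centered in the strip cover $[0,n]\times\{h\}$. Call it *open* if they miss that segment. Both events have positive probability, and the heights in $3\mathbb Z$ are independent.

A positive blocked height bounds $Y_n$ from above, and a negative open height bounds it from below. Thus $|Y_n|$ has an exponential tail. So does $Z$, defined as the least blocked height in $\{3,6,\dots\}$ for $n=1$.

Suppose that an admissible graph satisfies $f(a)\le h$, where $a$ is an integer and $h$ is determined by the obstacles centered to the left of $a$. Whenever these values are defined,
$$f(a+n)\le h+Y_n',\qquad f(x)\le h+Z'\quad(a\le x\le a+1).\tag{5}$$
Here $Y'_n$ and $Z'$ are computed with the origin moved to $(a,h)$. They are copies of $Y_n$ and $Z$, independent of the obstacles centered to the left of $a$.

In particular, $Y_{m+n}\le Y_m+Y_n'$ with independent summands. Hence $\mathbb EY_n/n\to\alpha$. Put $Y_0=0$.

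**Lemma 2.** *Let $\beta>\alpha$ be real and $t\ge0$. The probability that some admissible graph with left endpoint $(x,f(x))\in[0,1)\times[0,1]$ satisfies*
$$|f(x')-f(x)|\ge\beta(x'-x)+t$$
*is at most $Ce^{-ct}$.*

*Proof.* Choose $N$ with $\mathbb EY_N<\beta N$. For small $\theta>0$ we have $\mathbb Ee^{\theta(Y_N-\beta N)}<1$, and the variables $e^{\theta Z}$ and $e^{\theta Y_m}$, $m<N$, are integrable. Subadditivity then gives
$$\sum_{m\ge0}\mathbb Ee^{\theta(Y_m-\beta m)}<\infty .$$

If $x'\le1$, then $f(x')\le Z$. If $x'\in(m+1,m+2]$, then (5) gives $f(x')\le Z+Y_m'+Z'$ with independent summands, and $|x'-x-m|\le2$. Since $f(x)\ge0$, Markov's inequality and summation over $m$ prove the bound for $f(x')-f(x)$. Reflection gives the bound for $f(x)-f(x')$. ∎

If $\alpha<0$, take $\beta<0$ and apply the lemma to all initial parts of a graph. For any fixed unit square, this gives
$$\mathbb P(\text{a free graph of diameter at least }t\text{ starts in the square})\le Ce^{-ct}.\tag{6}$$

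**Lemma 3.** *Let $\alpha>-\infty$ and $\epsilon>0$. With probability tending to one as $n\to\infty$, there is a free graph on $[0,n]$ with $|f(x)-\alpha x|\le\epsilon n$ for all $x$.*

*Proof.* Subadditivity and the $L^1$ law of large numbers give, for every $N$,
$$\limsup_n\mathbb E(Y_n/n-\alpha)^+\le\mathbb EY_N/N-\alpha .$$
The left side is therefore zero. Since $\mathbb EY_n\ge\alpha n$, we obtain $Y_n/n\to\alpha$ in $L^1$.

Let $\epsilon\le\frac12$. With probability tending to one, there is an admissible $f$ on $[0,n]$ with $f(0)\le0$ and $f(n)\ge(\alpha-\epsilon)n$. Sum the bound of Lemma 2 over the unit squares of the strip. With probability tending to one, every admissible graph starting in the strip also satisfies
$$f(x')-f(x)\le(\alpha+\epsilon)(x'-x)+\epsilon(n+|f(x)|).$$
Applying this on $[0,x]$ and on $[x,n]$ gives
$$f(x)\le\alpha x+2\epsilon n,\qquad f(x)+\epsilon|f(x)|\ge\alpha x-3\epsilon n .$$
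Hence $|f|\le Cn$, and then $|f(x)-\alpha x|\le C\epsilon n$, with $C$ depending only on $\alpha$. The graph is free on $[1,n-1]$. A translation and a change of $n$ and $\epsilon$ finish the proof. ∎

We now prove the proposition. The inequality $\alpha(\lambda)<0$ for $\lambda>\lambda^\star$ holds by (1).

*Step 1 ($\lambda^\star<\infty$).* Couple the crowds so that obstacles are added as $\lambda$ grows. Every bounded part of $[0,1]\times\mathbb R$ is eventually covered by obstacles centered in that strip. Thus $Y_1$ decreases to $-\infty$, and $\mathbb EY_1<0$ for large $\lambda$.

*Step 2 ($\lambda^\star\ge1/(8e)$).* Let $8e\lambda<1$. Run Algorithm 1 without $p$ and $p^g$, with $H=n$, on the obstacles meeting $[0,n]\times[-n,n]$.

Failure requires a chain of distinct obstacles whose first center lies in $[-1,n+1]\times[-n-1,-n+1]$. Successive centers satisfy $|\Delta x|\le2$ and $\Delta y\le2$, and the total rise is at least $2n-2$. Bound the indicator of the last condition by $\exp(\frac12\sum\Delta y-n+1)$. Since
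$$\lambda\int_{-2}^2\int_{-\infty}^2e^{y/2}\,dy\,dx=8e\lambda,$$
the Mecke formula bounds the expected number of chains by
$$2\lambda(n+2)e^{1-n}\sum_{m\ge0}(8e\lambda)^m\longrightarrow0 .$$
By Appendix B, a free graph on $[0,n]$ with $|f|<n$ exists with probability tending to one. By (6), this excludes $\alpha<0$.

*Step 3 ($\alpha>0$ below $\lambda^\star$).* Given $\lambda<\lambda^\star$, choose $\lambda'>\lambda$ with $\alpha(\lambda')\ge0$. Put
$$s=\sqrt{\lambda'/\lambda},\qquad\sigma=(s-1)r_0,\qquad T(x,y)=(x,y+\sigma x).$$
Convexity gives
$$T^{-1}K\subset K\oplus\mathbb B[0,\sigma]\subset K\oplus(s-1)K=sK,$$
so $K\subset sTK$. If $\{z_i+K_i\}$ is a crowd of density $\lambda'$, then $\{sTz_i+K_i\}$ is a crowd of density $\lambda$. The map $sT$ takes free graphs of the first crowd to free graphs of the second.

By Lemma 3, the second crowd has, with probability tending to one, a free graph on $[0,sn]$ within vertical distance $s\epsilon n$ of the line $y=(\alpha(\lambda')+\sigma)x$. As $\epsilon$ is arbitrary, Lemma 2 and a union bound over starting squares force
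$$\alpha(\lambda)\ge\alpha(\lambda')+\sigma>0 .$$

*Step 4 ($\alpha(\lambda^\star)\ge0$).* Fix $n$ and use the coupling of Step 1. Almost surely, some height $h<0$ is open at density $\lambda^\star$, and some heights $h_-<h$ and $h_+>0$ are blocked at density $\lambda^\star/2$. For $\lambda\in[\lambda^\star/2,\lambda^\star]$, only graphs between $h_-$ and $h_+$ affect $Y_n$.

Finitely many obstacles meet that part of the strip, and all of them are present when $\lambda$ is close enough to $\lambda^\star$. Thus $Y_n(\lambda)$ decreases to $Y_n(\lambda^\star)$ as $\lambda\uparrow\lambda^\star$. Step 3 and monotone convergence give $\mathbb EY_n(\lambda^\star)\ge0$ for every $n$. ∎

### D. Proof of Theorem 2

**Part i).** Here $\alpha>0$. Use the coordinates of Algorithm 1 with the origin at $p$, and begin with the unconditioned crowd.

*Step 1 (An infinite free graph).* Fix a large integer $n$ with $w:=\alpha n/4\ge1$. Call $(i,j)\in\mathbb Z^2$ good if some free graph on $[(i-1)n,(i+1)n]$ stays within vertical distance $w$ of
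$$x\mapsto jw-\alpha|x-in| .$$
Lemma 3 and its reflection provide free graphs near the two lines $y=jw\pm\alpha(x-in)$. Their pointwise minimum is also a free graph. So a site is good with probability at least $1-\epsilon_0$ when $n$ is large.

This event depends only on obstacles centered in $[(i-2)n,(i+2)n]\times[(j-6)w,(j+2)w]$. Lemma 1 therefore applies. Let $f_i$ be a graph witnessing that $(i,G(i))$ is good, and set
$$f=\max(f_i,f_{i+1})\quad\text{on }[in,(i+1)n].$$
These pieces agree at their endpoints, because
$$f_i(in)\ge(G(i)-1)w,\qquad f_{i\pm1}(in)\le(G(i)-2)w .$$
Hence $f$ is continuous, its graph is free, and $|f|\le(G(i)+5)w$ on $[in,(i+1)n]$.

*Step 2 (Passing through the robot and goal).* Except with probability $Ce^{-cR}+CLe^{-cH}$, we have $|f|<H$ on $[-2L-2,2L+2]$ and $|f|<R$ at the abscissas of $p$ and $p^g$. All of $\mathcal O_L$ lies over this interval, so we may continue $f$ by constants outside it.

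Delete the obstacles meeting the two discs of radius $R$, which produces the law $\mathbb P_R$. On a short interval about the abscissa of $p$, the graph lies in the convex set $\mathbb B[p,R]\cap\{|y|<H\}$. Replace that part by two segments through $p$, and do the same at $p^g$.

Proposition 1 now shows that the algorithm succeeds. The path it provides from $p$ to $p^g$ stays within $H\le L/2$ of $l[p,p^g]$, and hence inside $\mathcal W_L$.

For the last assertion, fix $R_0$ so that the bound is at least $\frac12$ for $R\ge R_0$, $H=L/2$ and large $L$. For $R<R_0$, the discs of radius $R_0$ are free with $\mathbb P_R$-probability at least $e^{-2\pi\lambda(R_0+1)^2}$. Conditioning on this event proves the claim.

**Part ii).** A *radial arc* is the polar graph, about any center, of a continuous positive function on a compact interval of angles. Let $A(z,\ell)$ be the event that $\mathbb B[z,4\ell]$ contains a free radial arc of diameter at least $\ell$. The next lemma handles all kernel positions at once.

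**Lemma 4.** *If $\lambda>\lambda^\star$, then $\mathbb P(A(z,\ell))\le Ce^{-c\sqrt\ell}$.*

*Proof.* Choose $s\in(0,1)$ with $s^2\lambda>\lambda^\star$, and put $\gamma=(1-s)r_0$. The shrunken crowd $\{z_i+sK_i\}$ is a scaled crowd of density $s^2\lambda$. It therefore satisfies (6) in every rotated coordinate frame. Since $sK\oplus\mathbb B[0,\gamma]\subset K$, every point within $\gamma$ of a free point is free for the shrunken crowd.

We may assume that $\ell$ is large. Put $t=\sqrt{\gamma\ell/24}$. An arc witnessing $A(z,\ell)$ has a point $q$ at distance $D\ge\ell/2$ from its center $k$. Take a subarc from $q$ to its first point at distance $t$ from $q$.

In coordinates with $q=(0,0)$ and $k=(0,-D)$, the points of this subarc have the form $(\varrho\sin\varphi,\varrho\cos\varphi-D)$, where $|\varrho-D|\le t$ and $|\varphi|\le2t/D$. Move each of them to $(D\varphi,\varrho-D)$. The result is a graph, and each point moves by at most
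$$t|\varphi|+\frac{D|\varphi|^3}{6}+\frac{\varrho\varphi^2}{2}\le\frac{6t^2}{D}\le\frac\gamma2 .$$
A rotation about $q$ by at most $\gamma/(4t)$ aligns the axes with one of $O(t)$ fixed orientations. It moves each point by at most another $\gamma/2$.

We obtain a graph of diameter at least $t-2\gamma$ in one of these fixed frames. It is free for the shrunken crowd and starts in one of $O(\ell^2)$ unit squares. By (6), the probability is at most $Ct\ell^2e^{-ct}$, which proves the lemma. ∎

By rounding $\ell$ down and adjusting the constants, we may assume that $\ell=2^J$ is large.

*Step 1 (Seeds).* Fix $j_0$ with $\sum_{j\ge j_0}\mathbb P(A(z,2^j))\le\frac12$. Call $z$ a *seed* if obstacles cover the circle of radius $2^{j_0}$ about $z$, and $A(z,2^j)$ fails for all $j_0\le j\le J$. Both requirements are preserved when obstacles are added. By the Harris–FKG inequality, $z$ is a seed with probability at least $c$, uniformly in $J$.

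These events are independent for the points of $10\ell\mathbb Z^2\cap\mathcal W_{L/2}$. There are at least $c(L/\ell)^2\ge c\sqrt\ell$ such points. So, with probability at least $1-CL^2e^{-c\sqrt\ell}$, both of the following hold:

- some $z\in\mathcal W_{L/2}$ is a seed;
- $A(z',\ell)$ fails for every $z'\in\ell\mathbb Z^2\cap\mathcal W_L$.

The rest of the argument is deterministic on this event.

*Step 2 (The star containing a seed is large).* Take any DSW modification. The covered circle about $z$ is connected, so it lies in one star $S_0$. Let $S=S_0\oplus\mathbb B[0,\epsilon]$, with $\epsilon>0$ smaller than the distance from $S_0$ to the other stars. Then $\partial S\cap\mathcal W_L\subset\mathcal F^\star$ is free. By (S1), subarcs of $\partial S$ are radial arcs. By (S2), $S$ contains $\mathbb B[z,2^{j_0}]$.

Suppose that $2^j\le\operatorname{dist}(z,\partial S)<2^{j+1}$ for some $j_0\le j\le J$. The curve $\partial S$ then has diameter at least $2^{j+1}$. Follow it from a point nearest to $z$ until it first reaches distance $2^j$ from that point. This arc lies in $\mathbb B[z,3\cdot2^j]\subset\mathcal W_L$ and witnesses $A(z,2^j)$, a contradiction. Hence $S\supset\mathbb B[z,2\ell]$.

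*Step 3 (A large star covers the interior).* If $\partial S$ contained a point $q\in\mathcal W_{L-\ell}$, following it from $q$ would give a free radial arc of diameter at least $\ell$ in $\mathbb B[q,\ell]$. This would witness $A(z',\ell)$ at the point $z'\in\ell\mathbb Z^2$ nearest to $q$, which lies in $\mathcal W_L$.

So the connected set $\mathcal W_{L-\ell}$ misses $\partial S$. It contains $z$, and therefore lies in $S$. Letting $\epsilon\to0$ gives $\mathcal W_{L-\ell}\subset S_0$.

For the last assertion, take $\ell=L^{4/5}$. Conditioning on the two free discs multiplies probabilities by at most $e^{2\pi\lambda(R+1)^2}\le e^{CL^{1/3}}$, which is absorbed in the bound. ∎

### E. Proof of Theorem 3

Since $\alpha(\lambda^\star)\ge0$, Lemma 3 applies at density $\lambda^\star$. By invariance under rigid motions, a $4n\times\frac n2$ rectangle is crossed lengthwise by a free path with probability tending to one.

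Call $(i,j)$ good if, among the squares centered at $(in,jn)$, the closed square of side $4n$ contains a free Jordan curve surrounding the open square of side $3n$. Four rectangle crossings produce such a curve. Fix $n$ so that a site is good with probability greater than $1-\epsilon_0$ at density $\lambda^\star$.

This event depends on a bounded region, so its probability is continuous in $\lambda$. It is also nonincreasing in $\lambda$. The same bound therefore holds for all densities up to some $\lambda^\dagger>\lambda^\star$, and Lemma 1 applies.

The curves at $(i,G(i))$ and $(i+1,G(i+1))$ surround a common point. Neither encloses the other, because each inner square extends beyond the other outer square. Hence they intersect.

Put $p$ and $p^g$ on the $x$-axis, and take the curves for the $O(L)$ columns between them. They form a connected free set, which lies in $\mathcal W_L$ except with probability $Ce^{-cL}$. Except with probability $Ce^{-cR}$, the two end curves lie within distance $R$ of $p$ and $p^g$, respectively. After the obstacles meeting the two discs are deleted, straight segments complete the path. ∎

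### F. Proof of Theorem 4

*Step 1 (Islands).* Put $a_0=1$, $b_j=2^{j+7}a_j$ and $a_{j+1}=100b_j$. Let $X_0$ be the finite set of centers of $\mathcal O_L$. An *island of level $j$* is a nonempty subset of $X_j$ with diameter at most $a_j$ and distance greater than $b_j$ from the rest of $X_j$. Distinct islands of level $j$ are more than $b_j$ apart. Remove all of them to obtain $X_{j+1}$. Every center is eventually removed.

If $x\in X_{j+1}$, there is $x'\in X_j$ with $a_j/2<\|x-x'\|\le2b_j$. Otherwise $X_j\cap\mathbb B[x,a_j/2]$ would be an island.

Iterating this choice associates with each $x\in X_j$ a binary tree with $2^j$ leaves in $X_0$. The leaves lie within $\sum_{i<j}2b_i<a_j/4$ of $x$. The two subtrees at each branching thus have disjoint leaves, so all leaves are distinct.

By the Mecke formula, the expected number of points of $X_j$ in a region is at most its area times $\mu_j$, where
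$$\mu_0=\lambda,\qquad\mu_{j+1}=4\pi b_j^2\mu_j^2 .$$
Since $\log b_j=O(j^2+1)$, we obtain
$$\mu_j\le(C_0\lambda)^{2^j},\qquad C_0=\prod_{i\ge0}(4\pi b_i^2)^{2^{-i-1}}<\infty .\tag{7}$$

*Step 2 (One star for each island).* Choose a point $z_I$ in each island $I$. For $I$ of level $j$, define
$$\psi_I(z)=\|z-z_I\|+\sum_{i<j}\ \sum_{I'\text{ of level }i}\pm16a_i\max\Big(0,\,1-\frac{2\|z-z_{I'}\|}{b_i}\Big),$$
and let $S_I=\{\psi_I\le3a_j\}$. Choose the signs in decreasing order of level. The term of $I'$ is positive if the sum formed so far is at least $3a_j$ at $z_{I'}$, and negative otherwise.

The terms of level $i$ have disjoint supports. Their sum has Lipschitz constant at most $32a_i/b_i=2^{-i-2}$, so the whole perturbation is $\frac12$-Lipschitz. Hence $\psi_I$ increases strictly along rays from $z_I$.

Moreover, $\sum_{i<j}16a_i\le a_j$. Thus $S_I$ is strictly starshaped and
$$\mathbb B[z_I,2a_j]\subset S_I\subset\mathbb B[z_I,4a_j].\tag{8}$$
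In particular, $S_I$ contains the obstacles centered in $I$.

*Step 3 (The stars are nested or disjoint).* Stars of equal level are disjoint by (8). Let $I'$ have level $i<j$. The choice of signs and the bound on the lower levels give
$$|\psi_I(z_{I'})-3a_j|\ge15a_i .$$
Since $\psi_I$ is $\frac32$-Lipschitz, $\partial S_I$ misses $\mathbb B[z_{I'},4a_i]$. So $S_{I'}$ is contained in $S_I$ or disjoint from it. The stars that are maximal under inclusion form a DSW modification.

By (7) and (8), for $C_0\lambda\le\frac12$,
$$\mathbb P(z\in\mathcal O^\star_\cup)\le\sum_{j\ge0}16\pi a_j^2(C_0\lambda)^{2^j}\le C\lambda .$$
For larger $\lambda$, the bound holds once $C\ge2C_0$. ∎
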